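# Short proofs of the power of inductive inference from good examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds, Kinber and Wiehagen proved that, when the numbering of hypotheses may be chosen freely, a class of recursive functions is finitely identifiable from effectively computable good examples iff it is behaviorally correctly identifiable from all examples. We prove this theorem by a single recursion. A finite set of examples serves as a program, which fills in the missing values by prediction. Each program is its own set of good examples, and the inference strategy is the identity. We also give a direct proof of their second main theorem: with respect to a suitable numbering, the class of all recursive functions is identifiable in the limit from good examples.

## 1. Introduction

Inductive inference asks how a program for an unknown recursive function can be found from its values. In the classical setting of Gold [6], a strategy eventually sees all the values; see [11] for a survey. Freivalds, Kinber and Wiehagen [4, 5] introduced inference from good examples (gex-inference). Here a teacher computes finitely many examples from a program for the function, and the strategy has to succeed on every finite set of correct examples that includes them. The model was studied further for languages in [7, 8] and for enumerable function classes in [9].

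The central result of [5] is the equality GEX-FIN = BC (Theorem 3.3 there). Its companion says that the class of all recursive functions belongs to GEX-LIM (Theorem 4.6 there). The proofs in [5] are the simplest earlier ones known to us. We derive both theorems, at full strength, directly from the definitions.

For the first theorem we replace the argument of [5] by one based on next-value prediction. Turning a BC-strategy into a predictor, and running a predictor on its own outputs, are the two steps of Podnieks' characterization of BC by prediction ([10]; see also [2]). Retaining just the examples on which a predictor errs is familiar from sample compression (cf. [3]). Our contribution is the observation that these ideas yield, in one step, a numbering with all the properties that gex-inference requires. For the second theorem we keep the ideas of [5] and merge two constructions into one.

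We use the following notation.

Let $N=\{0,1,2,\ldots\}$. The sets of partial recursive functions of one and two arguments are $P$ and $P^2$, and $R$ is the set of total functions in $P$. A *numbering* is a function $\psi\in P^2$. We put $\psi_i(x)=\psi(i,x)$ and $P_\psi=\{\psi_i\mid i\in N\}$. We fix a recursive bijection $\langle\cdot,\cdot\rangle$ from $N^2$ onto $N$.

Functions are identified with their graphs. Let $E$ be the set of functions from a finite subset of $N$ into $N$. We identify $E$ with $N$ by a bijective coding under which a finite table and its code are computable from each other. Thus members of $E$ can be inputs of strategies as well as indices of a numbering. If $f$ is defined on $\{0,\ldots,n-1\}$, then $f[n]\in E$ is its restriction to this set; in particular, $f[0]=\emptyset$.

**Definition 1.1** (cf. Barzdin [1], Case and Smith [2]). A class $U\subseteq R$ belongs to BC iff there are a numbering $\eta$ and a strategy $T\in P$ such that every $f\in U$ satisfies
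$$\eta_{T(f[n])}=f\quad\text{for almost all } n.$$

Here "almost all" means "all but finitely many", and the equation includes the assertion that $T(f[n])$ is defined.

## 2. Inference from good examples – the definitions

The following two notions are those of [5, Definitions 2.1 and 2.2]. We write $\delta$ for the set denoted there by $ex_i\cup\varepsilon$.

**Definition 2.1** (Freivalds, Kinber and Wiehagen [5]). A class $U\subseteq R$ belongs to GEX-FIN iff there are numberings $\psi$ and $ex$ and functions $S,z\in P$ such that $U\subseteq P_\psi$ and, whenever $\psi_i=f\in U$,

(1) $ex_i$ is a finite subset of $f$ and $z(i)=\operatorname{card} ex_i$,

(2) $\psi_{S(\delta)}=f$ for every $\delta\in E$ with $ex_i\subseteq\delta\subset f$.

By (1), the complete table of good examples is computable from any $\psi$-index of $f$. By (2), further correct examples must never mislead the strategy.

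**Definition 2.2** (Freivalds, Kinber and Wiehagen [5]). GEX-LIM is defined in the same way, with $S\in P^2$ and with (2) replaced by

(2′) for every $\delta\in E$ with $ex_i\subseteq\delta\subset f$, there is $j$ such that $\psi_j=f$ and $S(\delta,t)=j$ for almost all $t$.

## 3. Finite gex-inference

Having seen $f[x]$, a BC-strategy can predict $f(x)$ by evaluating its current hypothesis at $x$. If it identifies $f$, only finitely many of these predictions fail. A finite table covering the failures is therefore a complete description of $f$, and it remains one when correct entries are added. We take such tables as our programs.

**Theorem 3.1** (Freivalds, Kinber and Wiehagen [5]). GEX-FIN = BC.

**Proof.** GEX-FIN $\subseteq$ BC. Let $\psi,ex,S$ be as in Definition 2.1, and let $f=\psi_i\in U$. For almost all $n$ we have $ex_i\subseteq f[n]$, and hence $\psi_{S(f[n])}=f$. So $U\in\mathrm{BC}$.

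BC $\subseteq$ GEX-FIN. Let $U\in\mathrm{BC}$ by $\eta$ and $T$. For $\delta\in E$, compute $\psi_\delta(0),\psi_\delta(1),\ldots$ in this order by
$$\psi_\delta(x)=\begin{cases}\delta(x)&\text{if }x\in\operatorname{dom}\delta,\\ \eta_{T(\psi_\delta[x])}(x)&\text{otherwise.}\end{cases}$$
If some step diverges, then that value and all later ones are undefined. This algorithm is uniform in $\delta$, so $\psi$ is a numbering.

For $f\in U$, the set of mispredicted examples
$$M_f=\{(x,f(x))\mid \eta_{T(f[x])}(x)\text{ is undefined or differs from }f(x)\}$$
is finite by Definition 1.1. We claim that, for all $\delta\in E$,
$$\psi_\delta=f\quad\text{iff}\quad M_f\subseteq\delta\subset f.\tag{$*$}$$

Suppose $\psi_\delta=f$. The first clause of the recursion gives $\delta\subset f$. The second shows that no $x\notin\operatorname{dom}\delta$ is mispredicted, so $M_f\subseteq\delta$. Conversely, suppose $M_f\subseteq\delta\subset f$, and assume inductively that $\psi_\delta[x]=f[x]$. If $x\in\operatorname{dom}\delta$, then $\psi_\delta(x)=\delta(x)=f(x)$. Otherwise $x$ is not mispredicted, and $\psi_\delta(x)=\eta_{T(f[x])}(x)=f(x)$. This proves $(*)$.

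Now put
$$ex_\delta=\delta,\qquad z(\delta)=\operatorname{card}\delta,\qquad S(\delta)=\delta.$$
By $(*)$, every $f\in U$ has the $\psi$-index $M_f$, so $U\subseteq P_\psi$. If $\psi_\delta=f\in U$, then $M_f\subseteq\delta\subset f$, which gives condition (1). Every $\delta'\in E$ with $\delta\subseteq\delta'\subset f$ also contains $M_f$. Hence $\psi_{S(\delta')}=\psi_{\delta'}=f$ by $(*)$, which is condition (2). □

Neither teacher nor strategy has to compute $M_f$; only its finiteness is used. Also, $T$ need not be total, and $\eta$ need not be a Gödel numbering.

For comparison, the proof of BC $\subseteq$ GEX-FIN in [5] has three stages. Lemma 3.4 there modifies the strategy so that it never abandons a correct function, by making each hypothesis test itself against later hypotheses. Lemma 3.5 enumerates the initial segments on which the modified strategy is consistent, and extracts a numbering and a bounding function with three properties. Finally, the gex-strategy searches this numbering. The proof above needs no normal form for strategies, no comparison of hypotheses, no enumeration and no search. Stability under additional examples follows from $(*)$ because a superset of a superset of $M_f$ still contains $M_f$.

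Both proofs build a special numbering, as Definition 2.1 permits. This cannot be avoided, since no Gödel numbering attains all of GEX-FIN [5, Theorem 3.6].

## 4. Limit gex-inference

In the limit, a strategy can find the least program consistent with a finite table. This program remains the least one when more of its own values are added to the table. We therefore use pairs of a program and a table as indices, and make a pair compute a nontotal function unless the program is the least one for the table.

**Theorem 4.1** (Freivalds, Kinber and Wiehagen [5]). $R\in$ GEX-LIM.

**Proof.** Let $\varphi_i$ be the function computed by the $i$th Turing machine. For $\delta\in E$, let $m(\delta)$ be the least $i$ with $\delta\subseteq\varphi_i$; it exists because $\delta\in P$. Let $m_t(\delta)$ be the least $i\le t$ such that machine $i$ outputs $\delta(x)$ within $t$ steps on each $x\in\operatorname{dom}\delta$, and let $m_t(\delta)=t$ if there is no such $i$. Then $m_t(\delta)$ is computable from $t$ and $\delta$. It equals $m(\delta)$ for almost all $t$, since $m(\delta)$ eventually passes the test and no smaller number ever does.

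Define a numbering $\psi$ by
$$\psi_{\langle i,\delta\rangle}(x)=\begin{cases}\varphi_i(x)&\text{if }m_t(\delta)=i\text{ for some }t\ge x,\\ \text{undefined}&\text{otherwise.}\end{cases}$$
This function equals $\varphi_i$ if $m(\delta)=i$, and has finite domain otherwise. Thus, for $f\in R$,
$$\psi_{\langle i,\delta\rangle}=f\quad\text{iff}\quad\varphi_i=f\text{ and }m(\delta)=i.\tag{$**$}$$

Let $f\in R$, and let $i$ be its least $\varphi$-index. For each $j<i$, there is an argument at which $\varphi_j$ is undefined or differs from $f$. So $m(f[n])=i$ for large $n$, and then $\psi_{\langle i,f[n]\rangle}=f$. Hence $R\subseteq P_\psi$.

Now put
$$ex_{\langle i,\delta\rangle}=\delta,\qquad z(\langle i,\delta\rangle)=\operatorname{card}\delta,\qquad S(\delta,t)=\langle m_t(\delta),\delta\rangle.$$
Let $\langle i,\delta\rangle$ be any $\psi$-index of some $f\in R$. By $(**)$, $m(\delta)=i$ and $\delta\subset\varphi_i=f$, which gives condition (1). If $\delta'\in E$ and $\delta\subseteq\delta'\subset f$, then these two inclusions yield
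$$i=m(\delta)\le m(\delta')\le i.$$
Hence $S(\delta',t)=\langle i,\delta'\rangle$ for almost all $t$, and this is a $\psi$-index of $f$ by $(**)$. So (2′) holds. □

Choosing the least consistent program goes back to Gold's identification by enumeration [6]. Its use here, and the device of making superseded hypotheses nontotal, come from [5, Propositions 4.3 and 4.4]. That device is applied twice in [5]: first to place $R$ in an auxiliary inference type $S2\mathrm{LIM}$, and then to convert a strategy of that type by enumerating its mind changes. Once the table is part of the index, one application suffices, and the auxiliary type and the enumeration are no longer needed.

## 5. Conclusions

In both proofs an index contains its own good examples, and one equivalence, $(*)$ or $(**)$, describes all indices of a target function. The requirements of gex-inference are then read off from that equivalence.

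For finite inference, the proof also shows that the same total teacher and the same total strategy, both the identity on tables, serve every class in BC. Only the numbering depends on the class. In this numbering a finite set of correct examples identifies a function of the class exactly when it covers the failed predictions.
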